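\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\can}{\operatorname{can}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\re}{\operatorname{Re}}

\title{Universal Point Cloud Representations for Laplacian Eigenspaces\\ in $p^{O(p)}\,n\log n$ Real-RAM Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $p$-dimensional Laplacian eigenspace of an $n$-node graph is a cloud of $n$ points in $\R^p$, given up to an orthogonal transformation. Zhou et al.\ propose to process such clouds with universal encoders and put the cost at $n\exp(\tilde O(p))$, but they do not construct an encoder with this cost. We prove that their estimate is attainable up to a factor $\log n$. For arbitrary real coordinates, we compute a \emph{canonical form} of the cloud and a \emph{complete label} for each point, deterministically, in $p^{O(p)}n\log n$ steps. The model is a real RAM that can diagonalize matrices of size at most $p$. In particular, congruence of point sets can be decided in time $n^{1+o(1)}$ whenever $p=o(\log n/\log\log n)$. The main step is to compute an equivariant family of $p^{O(p)}$ systems of complex coordinate axes, a size that is optimal up to the constant in the exponent. The running time analysis uses Collins' bound in Jordan's theorem on finite linear groups. The encoder is exact, and it is not continuous.
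\end{abstract}

\section{Introduction}

Laplacian eigenvectors are widely used as node features in graph neural networks, and a network that uses them must not depend on the basis chosen in an eigenspace~\cite{lim,huang}. Zhou et al.~\cite{zhou} address this geometrically. A basis of a $p$-dimensional eigenspace is an $n\times p$ matrix whose rows form a point cloud, and a change of basis rotates or reflects the cloud. They apply a \textbf{universal point cloud encoder} to each eigenspace, so as to discard nothing but the basis. Their case for the affordability of this design rests on one estimate: such an encoder typically costs $n\exp(\tilde O(p))$, and $p$ is usually much smaller than $n$.

The estimate is not proved in~\cite{zhou}, and known universality results do not supply it. Those for tensor networks let the tensor order grow without bound~\cite{dymmaron,finkelshtein}, and those based on tuples of points cost $n^{\Omega(p)}$~\cite{dellerose,widdowson}. The difficulty is not specific to neural networks, since a universal encoder decides whether two point sets are congruent. To our knowledge, the published algorithms for congruence fall into two groups. The first achieves \textbf{near-linear time in $n$}, but only for $p\le4$~\cite{atkinson,alt,kimrote}; its best deterministic bound for general $p$ is $O(n^{\lceil p/3\rceil}\log n)$~\cite{brass}. The second achieves a \textbf{controlled dependence on $p$}, at best $p^{O(p)}$ for rational coordinates, multiplied by a polynomial in the input size~\cite{ep,arvind}. The estimate of Zhou et al.\ asks for both at once.

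\begin{quote}
\emph{Can $n$ points in $\R^p$ be encoded universally at a cost that is nearly linear in $n$ and only $\exp(\tilde O(p))$ in the dimension?}
\end{quote}

There are two obstacles. First, the symmetry group of the cloud may have $(n/p)^{\Omega(p)}$ elements, as for regular polygons in orthogonal planes, so it cannot be listed. Second, the usual packing arguments leave $2^{\Theta(p)}$ candidates for each coordinate axis, and hence $2^{\Theta(p^2)}$ for a full coordinate system. We overcome both and answer the question affirmatively. Our contributions are as follows.

\begin{itemize}
\item We construct a deterministic \textbf{universal encoder} that runs in time $p^{O(p)}n\log n$ on a real RAM with diagonalization of small matrices (Theorem~\ref{thm:main}). It makes no assumption of genericity, separation or rationality. For fixed $p$, this is the $O(n\log n)$ bound that Kim and Rote~\cite{kimrote} record as the expected answer.
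\item We compute, within the same time, an equivariant family of only $p^{O(p)}$ \textbf{axis systems} for any nonzero cloud (Proposition~\ref{prop:axes}). Some clouds admit no such family with fewer than $p!/2^p$ members. The proof rests on a dichotomy: a homogeneous piece of the cloud either has a small symmetry group or can be replaced by a piece of half the size.
\item We prove a deterministic \textbf{isolation lemma} for separated sets of real or complex vectors (Lemmas~\ref{lem:isolation} and~\ref{lem:kernel}). It lets us fix $d$ new axes at a total cost of $p^{O(d)}$ choices, which removes the second obstacle.
\end{itemize}

These results concern exact universality and its cost. They do not provide the Lipschitz stability that Zhou et al.\ also seek. Section~\ref{sec:graphs} states what does follow for graphs.

\section{Preliminaries}

A \emph{cloud} is a matrix $X\in\R^{n\times p}$ with rows $x_1,\dots,x_n$, which may repeat. We assume $n,p\ge2$, padding with a zero column if necessary. Clouds $X,X'$ are \emph{congruent} if $X'=PXQ$ for a permutation matrix $P$ and some $Q\in O(p)$. To allow translations as well, one first subtracts the centroid.

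Our model is the real RAM with exact arithmetic, comparisons and square roots. It may also diagonalize a unitary matrix of size at most $p$ in $p^{O(1)}$ steps. For constant $p$, all these operations belong to the model of~\cite{kimrote}. Constants in $O(\cdot)$ are absolute, and $\log m$ means $\max(1,\log_2m)$.

We regard the rows of $X$ as vectors of $\C^p$. Nothing is lost, because two lists of real vectors differ by a unitary map exactly when their Gram matrices agree, that is, exactly when they differ by an orthogonal map. Complex vectors and matrices are ordered lexicographically by their real and imaginary parts. We use the following shorthands.

\begin{itemize}
\item A \emph{line} is a one-dimensional subspace of $\C^p$. The distance between two lines is the least distance between unit vectors on them. It equals $\sqrt2$ exactly when they are orthogonal.
\item A \emph{$k$-frame} $\phi$ is a $p\times k$ complex matrix with orthonormal columns, taken up to a unit scalar. Its \emph{base} is the line through its first column. The group $PU(k)$ acts freely on $k$-frames from the right. Frames $\phi,\psi$ with equal ranges determine an element $\phi^*\psi\in PU(k)$.
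\item A nonzero matrix is \emph{normalized} if its first nonzero entry is positive. Objects defined up to a unit scalar are compared through their normalized representatives.
\item A computation is \emph{equivariant} if its output ignores the order in which the input is listed, and applying a unitary map to the input applies the same map to the output. Numbers and elements of $PU(k)$ in the output must stay unchanged.
\end{itemize}

We also use the volume bound: a ball of radius $R$ in $\C^p$ contains at most $(1+2R/\delta)^{2p}$ points with pairwise distances at least $\delta$.

\section{Universal representation with few axis systems}\label{sec:main}

We begin with the notion of universality. Zhou et al.\ ask for a vector-valued map $f$ such that $f(X)=Pf(X')$ holds exactly when $X=PX'Q$ for some $Q$. This is slightly more than can be achieved. For a regular pentagon, symmetry makes $f(X)$ a constant vector, so every permutation $P$ would have to be a symmetry. The following definition asks for every distinction that an invariant and permutation equivariant map can make.

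\begin{definition}[Universal encoder]
A \textbf{universal encoder} assigns to each cloud $X$ a congruent cloud $\can(X)$ and labels $z_1(X),\dots,z_n(X)\in\{1,\dots,n\}$, such that:
\begin{enumerate}
\item[(i)] $\can(X)=\can(X')$ if and only if $X$ and $X'$ are congruent;
\item[(ii)] for congruent $X$ and $X'$, we have $z_i(X)=z_{i'}(X')$ if and only if some orthogonal map takes the multiset of rows of $X$ onto that of $X'$ and takes $x_i$ to $x'_{i'}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
In the model above, a universal encoder can be computed deterministically in time $p^{O(p)}n\log n$.
\end{theorem}

The factor $n\log n$ matches the lower bound for congruence in algebraic computation trees~\cite{atkinson,kimrote}. The proof first fixes coordinate axes and then fixes a phase on each axis. An \emph{axis system} of $X$ is an ordered tuple of pairwise orthogonal lines whose sum is the complex span of the rows of $X$.

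\begin{proposition}[Axes]\label{prop:axes}
For $X\ne0$, a nonempty family of at most $p^{O(p)}$ axis systems of $X$ can be computed equivariantly in time $p^{O(p)}n\log n$.
\end{proposition}

The size of this family cannot be improved much. For the standard basis of $\R^p$, the family must be invariant under all $p!$ coordinate permutations. The permutations fixing one axis system are simultaneously diagonal, so they form an abelian group. Its order is at most the product of its orbit lengths, which is at most $2^p$. The family therefore has at least $p!/2^p$ members.

\begin{proposition}[Phases]\label{prop:torus}
Let $Y$ be a multiset of $n$ points spanning $\C^q$, where $1\le q\le p$, and let $T$ be the group of diagonal unitary $q\times q$ matrices. In time $2^{O(p)}n\log n$ one can compute $t\in T$ such that the multiset $tY$ depends only on the $T$-orbit of $Y$. One also obtains at most $q$ generators of the stabilizer of $Y$ in $T$, which is finite.
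\end{proposition}

Proposition~\ref{prop:axes} is proved in Sections~\ref{sec:blocks} and~\ref{sec:local}, and Proposition~\ref{prop:torus} in Appendix~\ref{app:torus}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $X=0$ is trivial, so let $X$ have rank $q\ge1$. For each axis system $\alpha$ from Proposition~\ref{prop:axes}, choose an isometry $u_\alpha:\spn X\to\C^q$ that takes $\alpha$ to the ordered coordinate axes. It is unique up to $T$. Compose it with the element given by Proposition~\ref{prop:torus}, and let $Y_\alpha$ be the sorted list of the points $u_\alpha x_i$. Let $Y$ be the least of these lists, and call $\alpha$ \emph{optimal} if $Y_\alpha=Y$.

By equivariance, $Y$ depends only on the congruence class of $X$. It has the same Gram matrix as a reordering of $X$. Applying Gram--Schmidt to $Y$ in order therefore gives real coordinates for its points. These, padded with zeros, form $\can(X)$, and (i) follows.

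Let $\mathcal U$ be the set of isometries $\spn X\to\C^q$ taking the multiset $X$ onto $Y$. Define $z_i(X)$ as the first position in $Y$ of a point of $\{ux_i:u\in\mathcal U\}$. This set of points is an orbit of the symmetry group of $Y$, so (ii) holds.

To compute the labels, let $H$ be the stabilizer of $Y$ in $T$. We claim that
\[
\mathcal U=\{hu_\alpha: h\in H,\ \alpha\text{ optimal}\}.
\]
Take $u\in\mathcal U$ and an optimal $\beta$. Then $u^{-1}u_\beta$ is a symmetry of $X$, so it takes $\beta$ to a member $\alpha$ of the family. The map $u$ takes $\alpha$ to the coordinate axes, and thus $u=hu_\alpha$ for some $h\in T$. Now $Y$ and $Y_\alpha$ lie in one $T$-orbit, so they are equal and $h\in H$. The other inclusion is clear.

The orbits of $H$ on $Y$ are found by applying each generator and sorting. Minimizing over the optimal $\alpha$ then gives the labels within the stated time.
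\end{proof}

\section{Reducing a set of lines}\label{sec:blocks}

This section proves Proposition~\ref{prop:axes}, using one lemma from Section~\ref{sec:local}. Throughout, $\cL$ is a nonempty set of $m$ lines. A \emph{reduction} of $\cL$ is a nonempty set of at most $m/2$ lines in $\spn\cL$. We will merge lines into larger and larger symmetric pieces until a reduction appears or the pieces are mutually orthogonal.

\begin{definition}[Block structure]
A \textbf{block structure} on $\cL$ consists of a finite group $\Gamma\le PU(k)$ and a set $\Phi$ of $k$-frames with $\Phi\Gamma=\Phi$. The bases of the frames in a coset $\phi\Gamma$ form its \emph{block}. We require that:
\begin{enumerate}
\item[(B1)] blocks of different cosets are disjoint, and their union is $\cL$;
\item[(B2)] the block of $\phi\Gamma$ spans $\ran\phi$ and is connected under the relation of non-orthogonality.
\end{enumerate}
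A unitary matrix $g$ is \emph{small} if $\|g-I\|<1/p$ in operator norm. The group $\Gamma$, and with it the structure, is \textbf{tame} if every small matrix representing an element of $\Gamma$ is scalar.
\end{definition}

All blocks have the same size, which is at most $|\Gamma|$. Tameness can be tested from the eigenvalues of the elements of $\Gamma$.

We quote Jordan's theorem with the bound of Collins~\cite{collins}. A finite subgroup of $GL_k(\C)$ has an abelian normal subgroup whose index is bounded in terms of $k$, and this index can be taken to be at most $(k+1)!$ for $k\ge71$. The bound depends on the classification of finite simple groups. We use it only in the next lemma.

\begin{lemma}[Tame groups are small]\label{lem:tame}
There is an absolute constant $c$ such that every tame $\Gamma\le PU(k)$ with $k\le p$ has $|\Gamma|\le p^{ck}$. Moreover, if $Z\subseteq\C^k$ is a nonzero subspace of codimension $j$, at most $p^{2cj}$ elements of $\Gamma$ have a representative that fixes $Z$ pointwise.
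\end{lemma}

\begin{proof}
The preimage of $\Gamma$ in $SU(k)$ is finite. It has an abelian subgroup of index $O((k+1)!)$, which we may assume to be diagonal. Divide the unit circle into $7p$ equal arcs. If two elements of this subgroup have all corresponding diagonal entries in the same arcs, their quotient is small and hence scalar. Thus $|\Gamma|\le O((k+1)!)\,(7p)^k\le p^{ck}$.

The second claim is trivial for $j=0$. For $j\ge1$, restrict the representatives to the sum of $Z^\perp$ and one line of $Z$. This preserves their sets of eigenvalues, and it embeds the elements in question as a tame subgroup of $PU(j+1)$. Their number is at most $p^{c(j+1)}\le p^{2cj}$.
\end{proof}

\begin{lemma}[Other groups give a reduction]\label{lem:collapse}
From a block structure that is not tame, a reduction of $\cL$ can be computed equivariantly in time $p^{O(1)}|\Phi|\log|\Phi|$.
\end{lemma}

\begin{proof}
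Let $\mathcal S$ be the set of small matrices representing elements of $\Gamma$. We first recall the classical argument that they commute; compare~\cite[\S36]{curtis}. Given $g,h\in\mathcal S$, put $h_0=h$ and $h_{i+1}=gh_ig^{-1}h_i^{-1}$. Then
\[
\|h_{i+1}-I\|\le2\|g-I\|\,\|h_i-I\|,\qquad 2\|g-I\|<1 .
\]
For $i\ge1$ the $h_i$ lie in the finite preimage of $\Gamma$ in $SU(k)$, so they eventually equal $I$. Suppose that $g$ commutes with $h_{i+1}$. It then commutes with $h_ig^{-1}h_i^{-1}$. For each eigenspace $E$ of $g$, the space $h_iE$ is therefore spanned by eigenvectors of $g$. Since $\|h_i-I\|<1$, none of them is orthogonal to $E$. Hence $h_iE=E$, and $g$ commutes with $h_i$. By downward induction, $g$ commutes with $h$.

Let $E_1,E_2,\dots$ be the joint eigenspaces of $\mathcal S$. They are computed by running through $\Gamma$ once. As $\mathcal S$ is closed under conjugation by $\Gamma$, the family $\{\phi E_i\}$ depends only on the coset $\phi\Gamma$. We output all nonzero projections of the lines in the block of $\phi\Gamma$ onto the spaces $\phi E_i$, for all cosets. Each line contributes between $1$ and $p$ lines.

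To count the output, identify a block with a $\Gamma$-orbit of lines in $\C^k$. Let $A\trianglelefteq\Gamma$ be generated by $\mathcal S$. Lines in one $A$-orbit have the same projections, so it suffices to show that every $A$-orbit has at least $2p$ lines.

Suppose that some line of the block were fixed by $A$. By normality all of them would be. Non-orthogonal eigenlines of a unitary matrix have the same eigenvalue, so (B2) would make every member of $\mathcal S$ scalar. This contradicts the hypothesis. Thus each line $\ell$ has nonzero components in two eigenspaces of some $g\in\mathcal S$, with eigenvalues $\alpha\ne\beta$. If $g^t\ell=\ell$ with $t\ge1$, then $(\alpha/\beta)^t=1$. This gives $4/t\le|\alpha-\beta|<2/p$, so $t>2p$.
\end{proof}

We next describe how blocks are merged. Consider a tame structure in which some two blocks are not orthogonal. Let $\delta<\sqrt2$ be the least distance between lines in different blocks. A pair attaining it is a \emph{link}, and two blocks joined by a link are \emph{adjacent}. Connected components under adjacency are \emph{clusters}. Appendix~\ref{app:links} computes all links in time $p^{O(p)}m\log m$.

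A line is linked to at most $3^{2p}$ blocks. Indeed, choose a unit vector $x$ on it, and for each such block a unit vector on a linked line at distance $\delta$ from $x$. These vectors are pairwise at distance at least $\delta$, and the volume bound applies. By Lemma~\ref{lem:tame}, every block therefore has $p^{O(p)}$ adjacent blocks. For a block $C$, define
\[
V_0(C)=\spn C,\qquad V_{r+1}(C)=V_r(C)+\sum_{C'\text{ adjacent to }C}V_r(C').
\]

\begin{lemma}[Local frames]\label{lem:local}
In this setting, suppose that the links and the spaces $V_0,\dots,V_p$ of all blocks are known. Let $\phi\in\Phi$ have block $C$, and suppose that $V_p(C)$ is the span of the cluster of $C$. In time $p^{O(p)}$ one can compute equivariantly a nonempty set of at most $p^{O(p)}$ frames with range $V_p(C)$ and with the same base as $\phi$.
\end{lemma}

We prove this in Section~\ref{sec:local}.

\begin{lemma}[Merging]\label{lem:merge}
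Suppose that a tame block structure on $\cL$ has two non-orthogonal blocks. In time $p^{O(p)}m\log m$ one can compute equivariantly either a reduction of $\cL$, or a block structure on $\cL$ with at most $p^{O(p)}m$ frames whose blocks are at least twice as large.
\end{lemma}

\begin{proof}
Whenever the lines receive invariant colors that are not all equal, a smallest color class is a reduction, and we stop. Ties between classes are decided by the order of their colors.

\emph{Equalizing the spans.} Color each line by $(\dim V_0(C),\dots,\dim V_p(C))$, where $C$ is its block, and by whether $C$ has an adjacent block. Suppose that all colors agree. Then every cluster has at least two blocks. Also, for some $r<p$, the spaces $V_r(C)$ and $V_{r+1}(C)$ have one dimension $k'$ for all $C$. For adjacent $C,C'$ we get $V_r(C')\subseteq V_{r+1}(C)=V_r(C)$, and equality follows. Hence $V_p(C)=V_r(C)$ is the span of the cluster of $C$.

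Apply Lemma~\ref{lem:local} to every $\phi\in\Phi$, and let $\Psi$ be the union of the results. Each line is the base of between $1$ and $p^{O(p)}$ of these $k'$-frames.

\emph{Equalizing the surroundings.} Call two frames of $\Psi$ \emph{neighbors} if their bases lie in equal or adjacent blocks. Each frame has $p^{O(p)}$ neighbors, all with its own range. Its \emph{view} is the invariant set
\[
\Sigma(\psi)=\{\psi^*\psi':\psi'\in\Psi\text{ is a neighbor of }\psi\}\subseteq PU(k').
\]
While the views are not all equal, replace $\Psi$ by a smallest class of frames with equal views, deciding ties by the order of the views, and recompute. If at any time some line is no longer a base, color the lines by whether they are bases, and stop. Each pass at least halves $\Psi$, so sorting the views takes total time $p^{O(p)}m\log m$.

If we do not stop, every line is a base and all views equal one set $\Sigma$. The neighbors of $\psi$ are then exactly the frames in $\psi\Sigma$. Consequently the connected component of $\psi$ is the coset $\psi\Gamma'$, where $\Gamma'=\langle\Sigma\rangle$. This group is finite because it acts freely on $\Psi$, and it can be read off from one component. The components correspond bijectively to the clusters, so (B1) holds for $(\Gamma',\Psi)$ with the clusters as the new blocks. Each cluster spans the range of its frames. It is connected under non-orthogonality because the old blocks are and $\delta<\sqrt2$. This gives (B2).
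\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:axes}]
Start from a set $\cL$ of $m$ lines, with $k=1$, trivial $\Gamma$ and $\Phi=\cL$. Repeat the following. If the structure is not tame, apply Lemma~\ref{lem:collapse}. If it is tame and two blocks are non-orthogonal, apply Lemma~\ref{lem:merge}. Whenever a reduction is returned, start again from it.

Tame blocks have at most $p^{cp}$ lines, so there are $O(p\log p)$ merges between restarts. Each restart halves the number of lines. The process therefore ends in total time $p^{O(p)}m\log m$, with a tame structure whose blocks are pairwise orthogonal. There are at most $p$ such blocks. We obtain a nonempty equivariant set of at most $p\cdot p^{ck}\le p^{(c+1)k}$ frames of some rank $k\ge1$, with ranges in the span of the original lines.

Apply this to the lines through the nonzero rows of $X$. For each resulting frame $\phi$, take the lines through its columns as the first $k$ axes. Project the cloud onto the orthogonal complement of $\ran\phi$, and recurse until the cloud vanishes. By induction, a cloud of rank $q$ yields at most $p^{(c+1)q}$ axis systems. The recursion has $p^{O(p)}$ nodes, each of cost $p^{O(p)}n\log n$.
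\end{proof}

\section{Isolating local frames}\label{sec:local}

It remains to prove Lemma~\ref{lem:local}. We will extend a frame in several steps, making sure that a step which gains $d$ dimensions creates only $p^{O(d)}$ branches. There are two kinds of choices to control: which blocks to use, and which frame to take in each of them. Tameness controls the second kind.

\begin{lemma}[Absorbing a block]\label{lem:absorb}
Fix a tame block structure. Let $F$ be a matrix with orthonormal columns and range $W$, and let $C$ be a block not orthogonal to $W$. Put $d=\dim(W+\spn C)-\dim W$. In time $p^{O(p)}$ one can compute equivariantly between $1$ and $p^{2cd}$ extensions of $F$ to an orthonormal basis of $W+\spn C$.
\end{lemma}

\begin{proof}
For each frame in the coset of $C$, take the representative $\phi$ for which the nonzero matrix $F^*\phi$ is normalized. Keep those for which $F^*\phi$ is least. For each of them, extend $F$ by applying Gram--Schmidt to the columns of $\phi$, skipping dependent columns.

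If both $\phi$ and $\phi h$ are kept, then $F^*\phi h=F^*\phi$. So $h$ fixes the nonzero space $Z=\ran(\phi^*F)$ pointwise. The codimension of $Z$ is $\dim(\ran\phi\cap W^\perp)\le d$. Lemma~\ref{lem:tame} now gives the bound.
\end{proof}

For the first kind of choice, we show that a single reference vector, known only to constant accuracy, can select all the blocks needed in a step.

\begin{lemma}[Isolation]\label{lem:isolation}
Let $U$ be a complex inner product space of dimension $d\ge1$, and let $\mathcal B$ be a finite set. Each $C\in\mathcal B$ carries a subspace $U_C\subseteq U$ and a nonempty finite subset $S_C$ of the unit ball of $U$. Assume that $\sum_CU_C=U$, and that $\|y-y'\|\ge1$ whenever $y\in S_C$, $y'\in S_{C'}$ and $C\ne C'$.

For $w\in U$, give $C$ the weight $f_C(w)=\max_{y\in S_C}\re\langle w,y\rangle$. The \emph{greedy selection at $w$} scans $\mathcal B$ by nonincreasing weight and keeps $C$ if $U_C$ is not contained in the sum of the earlier subspaces.

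Then there are $s\in U$ with $\|s\|\le d$ and $\mathcal C^\star\subseteq\mathcal B$ such that the greedy selection equals $\mathcal C^\star$ whenever $\|w-s\|<1/2$, however ties are broken.
\end{lemma}

\begin{proof}
Fix a basis of each $U_C$. Take the disjoint union of these bases as a ground set, and write $C(e)$ for the index to which an element $e$ belongs. Choose a basis $B$ of $U$ from the ground set, together with vectors $y_e\in S_{C(e)}$ for $e\in B$, so as to maximize the norm of
\[
s=\sum_{e\in B}y_e .
\]
Clearly $\|s\|\le d$. Put $\mathcal C^\star=\{C(e):e\in B\}$, and let $\|w-s\|<1/2$.

Suppose that $e\in B$ has a nonzero coefficient in the expansion of some $e'\notin B$, and that $C(e)\ne C(e')$. Exchanging $e$ for $e'$ gives another basis. For every $y'\in S_{C(e')}$, maximality yields $\|s-y_e+y'\|\le\|s\|$, and hence
\[
\re\langle s,y_e-y'\rangle\ \ge\ \tfrac12\|y_e-y'\|^2\ \ge\ \tfrac12\|y_e-y'\|.
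\]
It follows that $\re\langle w,y_e-y'\rangle>0$. Therefore $f_{C(e)}(w)>f_{C(e')}(w)$.

Thus each $U_C$ lies in the span of those elements of $B$ that belong to $C$ or to an index of strictly larger weight. After any initial segment of the scan, the sum of the scanned subspaces is consequently spanned by the elements of $B$ that belong to that segment. As $B$ is independent, $C$ is kept exactly when it owns an element of $B$.
\end{proof}

Searching a grid of vectors $w$ will find $\mathcal C^\star$ among a short list of candidates. However, the list depends on the orientation of the grid, and we have no efficient test for recognizing $\mathcal C^\star$. The next lemma removes this dependence by letting each candidate supply a grid of its own.

\begin{lemma}\label{lem:kernel}
Let $N$ assign to each element of a set $\mathcal E$ a subset of $\mathcal E$ of size at most $h$. Suppose that some $E^\star$ belongs to $N(E)$ for every $E$. Then
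\[
R=\{E\in\mathcal E:\ E\in N(E')\text{ for all }E'\in N(E)\}
\]
has between $1$ and $h$ elements. Starting from any element of $\mathcal E$, it can be listed with $O(h^3)$ evaluations of $N$.
\end{lemma}

\begin{proof}
We have $E^\star\in R$. If $E\in R$, then $E^\star\in N(E)$ implies $E\in N(E^\star)$. So $R\subseteq N(E^\star)$. For any $E_0$, the set $N(E^\star)$ is contained in $\bigcup_{E'\in N(E_0)}N(E')$. This union has at most $h^2$ elements, and each is tested with at most $h+1$ evaluations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $V=V_p(C)$. Let $F$ be a matrix with orthonormal columns that begins with a representative of $\phi$, and suppose that $W=\ran F$ is a proper subspace of $V$. We show how to compute equivariantly, in time $p^{O(p)}$, an integer $d\ge1$ and between $1$ and $p^{O(d)}$ extensions of $F$ by $d$ columns in $V$.

This suffices. We start with $\phi$ and repeat the step on every branch. The values of $d$ along a branch sum to at most $p$, so the total number of branches is $p^{O(p)}$. The choice of a representative of $\phi$ is immaterial, since changing it amounts to applying a scalar unitary map, which fixes every line and frame.

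\emph{Walking to the boundary of $W$.} Lines inside $W$ are totally ordered by their normalized $F$-coordinates. Let $r\ge1$ be least such that $V_r(C)\not\subseteq W$. If $r\ge2$, all blocks adjacent to $C$ lie in $W$, and at least one of them satisfies $V_{r-1}(C')\not\subseteq W$. Among the latter, move to the block containing the least line. Since $V_{r-2}(C')\subseteq V_{r-1}(C)\subseteq W$, the least index for the new block is $r-1$.

After fewer than $p$ moves we reach a block inside $W$ that is adjacent to a block not contained in $W$. Take its least line having a link to such a block. Let $x$ be the unit vector on this line for which $F^*x$ is normalized.

\emph{Finding a separated set.} Consider all lines linked to the line of $x$ whose blocks are not contained in $W$. On each, take the unit vector $y$ with $\langle x,y\rangle>0$, so that $\|y-x\|=\delta$. Keep only those for which $F^*y$ is least, and let $\mathcal B$ be the set of their blocks. For $C'\in\mathcal B$, let $U_{C'}$ be the projection of $\spn C'$ onto $W^\perp$, and put
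\[
S_{C'}=\{(y-FF^*y)/\delta:\ y\text{ is kept and lies on a line of }C'\}.
\]
Set $U=\sum_{C'\in\mathcal B}U_{C'}\subseteq V$ and $d=\dim U\ge1$. The sets $S_{C'}$ lie in the unit ball of $U$ because $x\in W$. All kept vectors have the same projection onto $W$, and lines of different blocks are at distance at least $\delta$. So the separation hypothesis of Lemma~\ref{lem:isolation} holds.

\emph{Selecting the extensions.} Let $\mathcal E$ be the set of ordered orthonormal bases of $U$, written as matrices. Let $\Lambda\subset\C^d$ consist of the vectors whose real and imaginary coordinates are multiples of $1/(2d)$ in $[-d,d]$. Then $|\Lambda|=p^{O(d)}$, and every vector of norm at most $d$ is within $\sqrt{2d}/(4d)<1/2$ of $\Lambda$.

For $E\in\mathcal E$ we define $N(E)$ as follows. For each $v\in\Lambda$, compute the greedy selection at $w=Ev$. Break ties by the least vector of $E^*S_{C'}$, which differs from block to block. The selection has at most $d$ blocks, and none is orthogonal to $W$. Absorb these blocks into $F$ by Lemma~\ref{lem:absorb}, one after another, in every possible order. This gives between $1$ and $d!\,p^{2cd}$ extensions $(F,E')$ with $E'\in\mathcal E$. Let $N(E)$ be the set of all $E'$ so obtained, over all $v$.

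The map $N$ is equivariant and computable in time $p^{O(p)}$, and $|N(E)|\le p^{O(d)}$. By Lemma~\ref{lem:isolation}, the selection $\mathcal C^\star$ occurs for some $v$, whatever $E$ is. Any basis produced from $\mathcal C^\star$ therefore belongs to every $N(E)$. Lemma~\ref{lem:kernel} computes a nonempty set $R$ of at most $p^{O(d)}$ bases in time $p^{O(p)}$. The definition of $R$ involves only $N$ and not the starting basis, so $R$ is equivariant. We return the extensions $(F,E)$ for $E\in R$.
\end{proof}

\section{Encoding Laplacian eigenspaces}\label{sec:graphs}

Let a graph on $n$ nodes have Laplacian $\sum_j\lambda_jV_jV_j^T$, where the $\lambda_j$ are distinct and $V_j$ is an orthonormal basis of the $j$-th eigenspace. We assume that this decomposition is given.

\begin{corollary}
Let $\rho_j\ge0$ be weights such that the eigenspaces with $\rho_j>0$ have total dimension at most $p$. In time $p^{O(p)}n\log n$ one can compute a complete invariant of
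\[
M=\sum_j\rho_j^2\,V_jV_j^T
\]
under node permutations. One also obtains equivariant node labels whose classes are the orbits of the permutations preserving $M$. Neither output depends on the chosen bases.
\end{corollary}

\begin{proof}
Concatenate the matrices $\rho_jV_j$ with $\rho_j>0$, and pad to a cloud $X\in\R^{n\times p}$. Then $XX^T=M$, and $M$ determines $X$ up to $O(p)$. Apply Theorem~\ref{thm:main}.
\end{proof}

Three choices of weights are of interest. A single nonzero weight gives the eigenspace encoder needed by Vanilla OGE-Aug, the first construction of~\cite{zhou}. If all multiplicities are at most $\mu$, with $\mu\ge2$, encoding all eigenspaces takes time $\mu^{O(\mu)}n^2\log n$. Taking the $\rho_j$ to be the smooth masks of~\cite{zhou} encodes a spectral window containing at most $p$ eigenvalues, counted with multiplicity. Finally, distinct positive weights encode several eigenspaces \emph{jointly}, because $M$ then determines each of their projections.

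Two limitations remain. Encoding each eigenspace separately does not give a universal representation of graphs, as Hordan et al.~\cite{hordan25} show for Vanilla OGE-Aug. Also, our labels are integers and can jump under small perturbations, so they do not satisfy the Lipschitz assumption in the stability theorem of~\cite{zhou}.

\section{Related works}

\textbf{Congruence testing.} Atkinson~\cite{atkinson} and Alt et al.~\cite{alt} obtain $O(n\log n)$ in three dimensions, and Kim and Rote~\cite{kimrote} in four. For larger $p$, Brass and Knauer~\cite{brass} obtain $O(n^{\lceil p/3\rceil}\log n)$, and Akutsu~\cite{akutsu} gives a Monte Carlo algorithm whose exponent is about $p/4$. We take from this literature the use of closest pairs, pruning to a smallest class, and replacing a symmetric component by a few representatives. The passage from equal views to a group in Lemma~\ref{lem:merge} follows the idea of the local criterion of Delone et al.~\cite{delone}.

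\textbf{Parameterized algorithms.} Evdokimov and Ponomarenko~\cite{ep} solve geometric isomorphism with dimension factor $2^{O(p^4)}$. Arvind and Rattan~\cite{arvind} improve the factor to $p^{O(p)}$ and compute canonical forms for rational points. Their bound counts bit operations, while ours counts real operations. They use the lattice generated by the points and the isolation lemma of Haviv and Regev~\cite{haviv}, in which one linear functional selects an entire basis. That idea is the closest predecessor of Section~\ref{sec:local}. Real points need not generate a lattice, so we replace integrality by separation. We also isolate blocks of vectors, which may be arbitrarily close to one another within a block.

\textbf{Universal point cloud networks.} Universality has been established for tensor architectures~\cite{dymmaron,finkelshtein}, and completeness for invariants based on tuples of points~\cite{dellerose,widdowson}. Canonical forms and frames offer a route that is independent of the architecture. Dym, Lawrence and Siegel~\cite{dls} show that continuous canonicalization is impossible for the standard permutation and rotation actions, and they construct weighted frames for $O(p)$ of size $O(n^{p-1})$ that preserve continuity.

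\textbf{Graph learning with Laplacian eigenvectors.} Lim et al.~\cite{lim} study invariance to the choice of basis, and Huang et al.~\cite{huang} study stability. Hordan, Dym and Seppelt~\cite{hordan26} prove that the Weisfeiler--Leman tests are incomplete on multigraphs with a simple spectrum and give a complete canonicalization for that spectral class. They leave higher multiplicities untreated.

\section{Conclusion}

We have shown that a universal encoder of $n$ points in $\R^p$ can be computed in $p^{O(p)}n\log n$ real operations. This confirms, up to a logarithmic factor, the cost on which the proposal of Zhou et al.\ relies. The dependence on $p$ is optimal, up to the constant in the exponent, for methods that list an equivariant family of axis systems. We do not prove a corresponding lower bound for congruence itself. Two questions are left unanswered here: whether the time can be reduced to $2^{O(p)}n\log n$, and whether a Lipschitz complete representation can be computed at a cost comparable to ours in both parameters.

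\appendix

\section{Proof of Proposition~\ref{prop:torus}}\label{app:torus}

We first quote a result on color refinement. A coloring of a digraph is \emph{stable} if vertices of equal color have equally many out-neighbors of each color.

\begin{lemma}[Theorem 9 of~\cite{bbg}]\label{lem:bbg}
For a digraph with $\nu$ vertices and $\eta$ arcs, colored surjectively by $\{1,\dots,\ell\}$, the coarsest stable refinement can be computed in time $O((\nu+\eta)\log\nu)$. Its colors are canonical integers: every isomorphism preserving the initial colors preserves the final ones.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:torus}]
\emph{Step 1: reduction to a finite group.} For each coordinate $j$, consider the set of phases of the nonzero $j$-th entries. It is a nonempty subset of the unit circle. If its circular gaps are not all equal, split it into the points followed counterclockwise by a shortest gap and the remaining points. Keep the smaller part, or the first part in a tie, and repeat. Each pass halves the set. In time $O(n\log n)$ we reach a regular $N_j$-gon, with $1\le N_j\le n$, that rotates with the input.

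Rotate coordinate $j$ so that this polygon becomes the set of $N_j$-th roots of unity. The resulting multiset is determined by the $T$-orbit of $Y$ up to the finite group $A=\prod_j\Z/N_j\Z$, and its stabilizer lies in $A$.

Write each nonzero coordinate as $e^{2\pi\mathrm ia_j/N_j}b_j$ with $\arg b_j\in[0,2\pi/N_j)$, using binary search on the polygon. Put $b_j=0$ for zero coordinates. A nonzero point with support $J$ now has a \emph{type}, consisting of the vector $b$ and its multiplicity. It also has a \emph{position} $a\in A_J=\prod_{j\in J}\Z/N_j\Z$. An element $t\in A$ preserves types and translates positions by its projection $t_J$. We order $A_J$ lexicographically, using the representatives $0,\dots,N_j-1$.

\emph{Step 2: one support.} Let $Y_J$ be the set of distinct points with a given nonempty support $J$, and suppose it is nonempty. Let $H_J\le A_J$ be its stabilizer, with types respected. Sort the types occurring in $Y_J$ and arrange them cyclically. For a point $y$ at position $a$, define successors as follows.
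\begin{itemize}
\item $\sigma_0(y)$ is the point of the next type whose position $a'$ minimizes $a'-a$.
\item For $j\in J$, $\sigma_j(y)$ is the point of the same type whose position $a'$ minimizes $a'-a-e_j$.
\end{itemize}
These maps commute with translations. Each value is found by $O(q)$ binary searches in the sorted list of points.

Since $y$ is itself a candidate for $\sigma_j(y)$, these two points agree in the coordinates before $j$. Among the points with this type and prefix, $\sigma_j$ advances coordinate $j$ to the cyclically next occupied value. By downward induction on $j$, the maps $\sigma_i$ with $i\ge j$ lead from $y$ to every point with its type and prefix. Together with $\sigma_0$, the successor maps therefore lead from any point to all of $Y_J$.

Color each point by its type and by the displacements to its successors. Subdivide each successor arc by a vertex whose color records the index of the map. Replace the colors by their ranks and apply Lemma~\ref{lem:bbg}.

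Suppose that $y$ and $y'$ receive the same final color. Following the same sequence of successor maps from both gives the same types and displacements. Hence the translation from $y$ to $y'$ preserves all of $Y_J$. Conversely, the coloring is invariant under $H_J$. The positions of the points in $Y_J$ with the least final color thus form a coset $D_J$ of $H_J$. Because the colors are canonical, $D_J$ translates with the input.

From this explicit coset we extract at most $q$ generators of $H_J$. For each $j$, take an element whose first nonzero coordinate is $j$ and is as small as possible, if one exists. Over all supports, this step costs $p^{O(1)}n\log n$.

\emph{Step 3: all supports.} For $t\in A$, let $\kappa(t)$ be the sequence of the elements $\min(t_J+D_J)$, with the supports in a fixed order. We have $\kappa(t)=\kappa(t')$ exactly when $(t-t')_J\in H_J$ for all $J$, that is, when $t-t'$ stabilizes the multiset. All minimizers of $\kappa$ therefore produce the same translate. This translate depends only on the $A$-orbit, since the $D_J$ translate with the input.

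To find the minimizers, process the supports in order and maintain the surviving elements as a coset $t_0+B$, initially $A$. For the next support $J$, find the least element $v$ of $(t_0)_J+B_J+D_J$, which is a coset of $B_J+H_J$. Retain those $t$ for which $v\in t_J+D_J$. They form a coset of $\{t\in B:t_J\in H_J\}$.

Represent subgroups by their preimage lattices in $\Z^q$ or $\Z^J$. The element $v$ is obtained by reducing against a triangular lattice basis, and the new coset by solving a system of linear congruences. These are Hermite normal form computations on matrices of size $O(p)$ with entries at most $n$, and they take $(p\log n)^{O(1)}$ time~\cite{kb}. There are at most $2^p$ supports, so the total is within $2^{O(p)}n\log n$. The final group $B$ is the stabilizer, and its lattice basis provides at most $q$ generators.
\end{proof}

\section{Computing the links}\label{app:links}

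We use the well-separated pair decomposition.

\begin{lemma}[\cite{ck}; see also Chapter 9 of~\cite{ns}]\label{lem:wspd}
Given $m$ distinct points in $\R^D$ and $s\ge2$, one can compute in time $(sD)^{O(D)}m\log m$ a family of $(sD)^{O(D)}m$ pairs of subsets $(Y,Y')$, represented as nodes of a binary tree, with two properties. Any two distinct points lie on opposite sides of some pair. In each pair, both diameters are at most $\operatorname{dist}(Y,Y')/s$.
\end{lemma}

\begin{lemma}
If $m$ lines are partitioned into at least two blocks of size at most $b\le p^{cp}$, all links can be computed in time $p^{O(p)}m\log m$.
\end{lemma}

\begin{proof}
Put $a=1/(2\sqrt p)$. If there are at most $(1+2/a)^{2p}$ blocks, then $m\le p^{O(p)}$ and we compare all pairs. Otherwise the volume bound gives $\delta<a$.

For each $j$, let chart $j$ consist of the lines whose unit vectors satisfy $|y_j|\ge a$. Represent each such line by its unit vector with $y_j>0$, a point of $\R^{2p}$. Every unit vector has a coordinate of modulus at least $2a$, so the two ends of a link share a chart.

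Distances in a chart are at least the distances between the lines. In the other direction, let $y,y'$ represent the ends of a link in chart $j$, and let $\|y-\zeta y'\|=\delta$ with $|\zeta|=1$. Then
\[
|1-\zeta|\,y'_j\le|y'_j-y_j|+|y_j-\zeta y'_j|\le2\delta ,
\]
and so $\|y-y'\|\le(1+2/a)\delta\le5\sqrt p\,\delta$.

Apply Lemma~\ref{lem:wspd} in every chart with $s=6\sqrt p$. A pair $(Y,Y')$ that separates the ends of a link has both diameters less than $\delta$. Each side then lies in a single block and has at most $b$ points. It therefore suffices to inspect the pairs with $|Y|,|Y'|\le b$, comparing all lines on opposite sides. Among the inspected pairs of lines from different blocks, those at least distance are exactly the links. Sorting removes duplicates.
\end{proof}

\end{document}
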